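# Sharp Limits on Simultaneously Estimating the Average Value of Time and Pricing High-occupancy Toll Lanes with Heterogeneous Logit Drivers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Jin and Yin proposed a feedback method that keeps high-occupancy toll (HOT) lanes at capacity while estimating the drivers' average value of time (VOT). Their convergence analysis assumes a single VOT and deterministic flows. We determine how well any method can perform both tasks when drivers make individual logit choices and their VOTs follow an unknown distribution on a bounded interval. We assume constant demands, initially empty point queues and a known logit scale, and we let the number $N$ of solo drivers grow with demands and capacities in fixed proportion. The control loss is the expected sum of the squared normalized residual capacities.

We prove three results. (i) The smallest worst-case loss has order $(\ln N)^2$. (ii) Under any loss budget between a constant times $(\ln N)^2$ and $N^{1-\delta}$, with $\delta>0$ fixed, the smallest worst-case error in the average VOT has order $(\ln N)^3/\sqrt N$. The only exception occurs when the spare HOT capacity is exactly half of the solo demand, where the exponent is $3/2$. One feedback scheme attains the optimal loss and the optimal error together. (iii) In a fixed corridor that remains overloaded indefinitely, no scheme can guarantee almost sure convergence of both the residual capacity to zero and the estimate to the average VOT, even with two classes of drivers.

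## 1 Introduction

### 1.1 Background

On HOT lanes, single-occupancy vehicles (SOVs) may buy the capacity that high-occupancy vehicles (HOVs) leave unused. The operator seeks a price that fills these lanes without overloading them. Drivers' responses to the price also carry information about their VOTs, whose average is a basic input to project evaluation.

Wang, Jin and Yin [1] treated these as one problem. With a common VOT the two tasks agree, because that one number determines the optimal price. They also interpret a random term in their choice model as VOT heterogeneity, and they support robustness by simulation.

With heterogeneous drivers the tasks can conflict. The optimal price depends mainly on drivers who are nearly indifferent between the lanes, whereas the average VOT depends on everyone. We ask how much can be learned about the average while the price stays nearly optimal.

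### 1.2 Literature review

Yin and Lou [2] estimated logit parameters online with a Kalman filter. The method of [1] uses an integral controller instead, and an approximate local analysis gives Gaussian or exponential convergence. Gardner et al. [3] priced the lanes for a known VOT distribution. Jin, Wang and Lou [4] treated unknown choice models whose optimal price is affine in the queuing time difference. These include a logit model with one VOT and deterministic choice with heterogeneous VOTs. The combination of the two, mixed logit, generally has a nonlinear optimal price. To our knowledge, this literature gives no minimax rate for the simultaneous problem.

In econometrics, Fox et al. [5] identified the moments of a random logit coefficient from derivatives of choice probabilities at a zero covariate. Our estimator starts from that idea. Escanciano [6] showed that distribution functions and quantiles of such coefficients have infinite efficiency bounds. Lewbel [7] estimated means using a widely varying regressor, which here would require experimenting with the price.

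Logarithmic control loss for one unknown parameter goes back to Lai and Robbins [8], and trade-offs between pricing performance and inference are studied in [9]. Logarithmic corrections to the rate $N^{-1/2}$ are familiar in the estimation of analytic functions [10, 11].

Those results do not give our lower bounds. Here the operator selects prices adaptively, the queues depend on earlier choices, and the unknown function must be a mixture of logit curves. We use moment matching in the spirit of [12] and the entropy method of [13]. The main additional step shows that, outside one symmetric case, very few Taylor coefficients of the logit curve are abnormally small. Our controller adapts the online Newton step of [14].

### 1.3 Study objectives

Let $p$ be the share of SOVs that fills the HOT lanes, and put

$$
\kappa=\begin{cases}3,&p\ne 1/2,\\ 3/2,&p=1/2.\end{cases}
$$

For the model of Section 2 and large $N$, we establish the following worst-case results. Here $c$ is a small constant, $C$ is a large one, and $\delta\in(0,1)$ is fixed.

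| Loss budget $R$ | Best error in the average VOT | Proof |
|---|---|---|
| $R<c\ln^2N$ | no scheme meets the budget | Theorem 5.5 |
| $C\ln^2N\le R\le N^{1-\delta}$ | $\Theta(\ln^\kappa N/\sqrt N)$ | Theorems 4.1 and 5.4 |
| $R=o(N)$ | not $O(1/\sqrt N)$ | Theorem 5.4 |
| $R=\delta N$ | $O(1/\sqrt N)$ | Proposition 4.2 |

Thus the average VOT can be estimated without deliberate price experiments. Experiments cannot improve the order of the error unless their loss is $N^{1-o(1)}$.

Section 2 states the model, and Section 3 describes the optimal price for a known distribution. Section 4 constructs and analyzes the scheme. Section 5 proves the lower bounds. Section 6 treats an unbounded study period, and Section 7 concludes.

## 2 Definitions, system dynamics, and problem statement

### 2.1 Definitions of variables

As in [1], $q_1$ and $q_2$ are the HOV and SOV demands, and $C_1$ and $C_2$ are the capacities of the HOT and general purpose (GP) lanes. All are constant, with $q_1<C_1$ and $q_1+q_2>C_1+C_2$. Define

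$$
p=\frac{C_1-q_1}{q_2}\in(0,1),\qquad
\rho=\frac{q_1+q_2-C_1-C_2}{q_2}\in(0,1),\qquad
b=\ln\frac{1-p}{p}.
$$

We take the time step $1/q_2$, as in the numerical examples of [1], so one SOV arrives per step. The study period has steps $k=0,\dots,N-1$. Let $Y_k=1$ if SOV $k$ pays and $Y_k=0$ otherwise.

### 2.2 Models of system dynamics

The discrete point queue model of [1] becomes

$$
\lambda_1(k+1)=\max\{\lambda_1(k)+Y_k-p,\,0\},\qquad
\lambda_2(k+1)=\max\{\lambda_2(k)+\rho-(Y_k-p),\,0\},
\tag{1}
$$

with $\lambda_1(0)=\lambda_2(0)=0$. The queuing time difference is $w_k=\lambda_2(k)/C_2-\lambda_1(k)/C_1$.

The VOTs are independent draws from an unknown distribution $F$ on a known interval $I=[v_-,v_+]$, where $0\le v_-<v_+$. The average VOT is $\pi_F=\int v\,dF$. Choose the monetary unit so that the logit scale is one, and write $\sigma(z)=1/(1+e^{-z})$. Given the past and the price $u_k$, SOV $k$ pays with probability

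$$
P_k=G_F(w_k,u_k),\qquad G_F(w,u)=\int\sigma(vw-u)\,dF(v).
$$

The residual capacity is $\zeta_k=C_1-q_1-q_2P_k=q_2(p-P_k)$. It vanishes in the optimal state of [1].

Through Section 5, choose the time unit so that $\rho N/C_2=1$. The queuing time difference in the optimal state is then $x_k=k/N$. Each queue changes by at most one per step, so

$$
|w_{k+1}-w_k|\le \bar w/N,\qquad |w_k|\le\bar w,\qquad \bar w=(1+C_2/C_1)/\rho>1.
$$

We let $N\to\infty$ with $p$, $\rho$, $C_2/C_1$ and $I$ fixed. This corresponds to a peak period of fixed length with increasing traffic volume. Positive constants $c$ and $C$ depend only on these fixed quantities and may change between lines. Throughout, $N$ is sufficiently large.

### 2.3 Simultaneous estimation and control problem

A *scheme* selects each $u_k\in\mathbb R$ from the earlier choices and an independent random seed, and finally reports an estimate $\hat\pi$. It knows everything except $F$. This includes schemes that observe less or update their prices less often. Its *loss* and *error* are

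$$
R(F)=\sum_{k<N}\mathbb E_F(\zeta_k/q_2)^2,\qquad
\mathcal E(F)=\mathbb E_F|\hat\pi-\pi_F|.
$$

**Lemma 2.1.** For every scheme, the largest HOT queue and the total unused HOT capacity have second moments at most $CN(1+R(F))$. Moreover,

$$
\mathbb E_F(w_k-x_k)^2\le Cx_k(1+R(F))/N. \tag{2}
$$

*Proof.* Let $S_k=\sum_{j<k}(Y_j-p)$ and $S_k^*=\max_{j\le k}|S_j|$. Solving (1) gives

$$
\lambda_1(k)=S_k-\min_{j\le k}S_j,\qquad
\lambda_2(k)=\rho k-S_k-\min_{j\le k}(\rho j-S_j).
$$

The unused HOT capacity is $-\min_{j\le k}S_j\le S_k^*$, and

$$
\lambda_1(k)\le2S_k^*,\qquad |\lambda_2(k)-\rho k|\le2S_k^*. \tag{3}
$$

Apply Doob's inequality to $\sum(Y_j-P_j)$ and Cauchy–Schwarz to $\sum(P_j-p)$. This gives $\mathbb E_F(S_k^*)^2\le2k(1+R(F))$, and all claims follow. ∎

### 2.4 Facts about polynomials

Write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on $[0,1]$. For a sequence, let $\|y\|_N^2=N^{-1}\sum_{k<N}y_k^2$. For a function, $\|\cdot\|_N$ uses its values at the points $x_k$. We use three classical facts [15].

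**(P1)** The orthonormal Legendre polynomial $L_i$ on $[0,1]$ satisfies $\|L_i\|_\infty=\sqrt{2i+1}\le2^i$. The absolute values of its coefficients sum to $\sqrt{2i+1}\sum_j\binom ij\binom{i+j}j\le16^i$.

**(P2)** If $\deg f\le m$, then $\|f\|_\infty\le(m+1)\|f\|$ and $\|f'\|_\infty\le2m^2\|f\|_\infty$. Hence

$$
\Big|N^{-1}\sum_{k<N} f(x_k)-\int_0^1f\Big|\le2m^2\|f\|_\infty/N.
$$

Applying this to $f^2$ gives $\|f\|_N=(1+o(1))\|f\|$, uniformly for $m=O(\ln N)$.

**(P3)** Let $J$ be a finite set of nonnegative integers containing $1$. By the Müntz–Szász distance formula, the largest value of $f'(0)$ over $f\in\operatorname{span}\{x^j:j\in J\}$ with $\|f\|=1$ is

$$
\sqrt3\prod_{j\in J\setminus\{1\}}\frac{j+2}{|j-1|}
=\Theta\Big(\exp\Big(3\sum_{j\in J,\ j\ge1}\frac1j\Big)\Big).
$$

## 3 The optimal price for a known VOT distribution

Let $u_F(w)$ be the unique solution of $G_F(w,u)=p$. Then $u_F(0)=b$, and implicit differentiation gives

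$$
u_F'(w)=\frac{\int v\,\sigma'(vw-u_F(w))\,dF}{\int\sigma'(vw-u_F(w))\,dF}\in I,
\qquad u_F'(0)=\pi_F. \tag{4}
$$

The average VOT is therefore the tangent slope of the optimal price at the onset of congestion. The estimate in [1] equals $(u-b)/w$, which at the optimal price is a chord slope. The two always agree for a single VOT, but generally differ otherwise.

Put $U=|b|+v_+\bar w+1$ and $D=\sigma'(U+v_+\bar w)$. For $|w|\le\bar w$ and $|u|\le U$,

$$
|u_F(w)|\le U-1,\qquad D\le-\partial_uG_F(w,u)\le1/4. \tag{5}
$$

Let $T_j$ denote the Chebyshev polynomials.

**Lemma 3.1.** There is an odd integer $n=\Theta(\ln N)$, independent of $F$, such that every $F$ admits a polynomial $\psi(w)=\sum_{j=0}^n\theta_j^*T_j(w/\bar w)$ with

$$
\sup_{|w|\le\bar w}|\psi(w)-u_F(w)|\le\frac1N,\qquad
|\psi'(0)-\pi_F|\le\frac1N,\qquad
\sum_j(\theta_j^*)^2\le C.
$$

If $p=1/2$, then $\psi$ is odd.

*Proof.* Since $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$, the function $G_F$ is holomorphic and bounded by one where $v_+|\operatorname{Im}w|+|\operatorname{Im}u|<\pi/2$. Fix a real $w_0$ with $|w_0|\le\bar w$, and let $u_0=u_F(w_0)$. In a fixed complex neighborhood of $(w_0,u_0)$, Cauchy's estimates give

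$$
|G_F(w,u)-p-\partial_uG_F(w_0,u_0)(u-u_0)|\le C(|w-w_0|+|u-u_0|^2).
$$

By (5) and Rouché's theorem, there are constants $r,r'>0$ such that $G_F(w,u)=p$ has exactly one root in $|u-u_0|<r$ whenever $|w-w_0|<r'$. This root is holomorphic in $w$. For real $w$ it is real, by uniqueness, so it equals $u_F(w)$.

Thus $u_F$ extends to a bounded holomorphic function on a neighborhood of $[-\bar w,\bar w]$, with the neighborhood and the bound independent of $F$. Bernstein's theorem bounds its Chebyshev coefficients by $Ce^{-cj}$. Truncate the series and use $|T_j'(0)|\le j$. Finally, $G_F(-w,-u)=1-G_F(w,u)$, so $u_F$ is odd when $p=1/2$. ∎

## 4 A feedback scheme and its analytical properties

### 4.1 Calculation of the dynamic price

Take $n$ from Lemma 3.1, and let $\phi_k=(T_j(w_k/\bar w))_{j=0}^n$ and $K=1/D$. Start with $\theta_0=0$ and with $A_0$ the identity matrix.

At step $k$, let $\theta_k^\circ$ be the projection of $\theta_k$ onto $\{\theta:|\phi_k^\top\theta|\le U\}$ in the norm $(\theta^\top A_k\theta)^{1/2}$. Set

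$$
u_k=\phi_k^\top\theta_k^\circ,\qquad
A_{k+1}=A_k+\phi_k\phi_k^\top,\qquad
\theta_{k+1}=\theta_k^\circ+KA_{k+1}^{-1}\phi_k(Y_k-p). \tag{6}
$$

This is an integral controller for the coefficients of the price curve. With rank-one updates it takes $O(\ln^2N)$ operations per vehicle.

### 4.2 Estimation of the average VOT

Let $\mathcal P$ be the space of polynomials of degree at most $3n$, restricted to odd polynomials if $p=1/2$. Let $a\in\mathcal P$ be the polynomial with $\int_0^1af=f'(0)$ for every $f\in\mathcal P$. By (P2) and (P3),

$$
\|a\|_N\le Cn^\kappa,\qquad \|a\|_\infty\le Cn^4.
$$

Put $Q(x)=(T_n(x)/(nx))^2$. This is an even polynomial with $Q(0)=1$. Since $|T_n(\sin t)|=|\sin nt|$, it satisfies $0\le Q(x)\le\min\{1,(nx)^{-2}\}$ on $(0,1]$. Consequently

$$
\|xQ\|_\infty\le1/n,\qquad \|\sqrt x\,Q\|_N\le C/n. \tag{7}
$$

The estimate is a weighted sum of corrected prices:

$$
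\hat\pi=\frac1N\sum_{k<N}a(x_k)Q(x_k)\Big(u_k+\frac{Y_k-p}{p(1-p)}\Big). \tag{8}
$$

### 4.3 Performance of the closed-loop system

**Theorem 4.1.** For every $F$ on $I$, the scheme (6), (8) satisfies

$$
R(F)\le C\ln^2N,\qquad \mathcal E(F)\le C\frac{\ln^\kappa N}{\sqrt N}.
$$

*Proof.* Let $d_k=u_k-u_F(w_k)$ and $e_k=u_k-\psi(w_k)$. Both are bounded, and $|d_k-e_k|\le1/N$. The mean value theorem and (5) give $P_k-p=-D_kd_k$, where $D\le D_k\le1/4$.

*Loss.* Put $V_k=(\theta_k-\theta^*)^\top A_k(\theta_k-\theta^*)$. The set onto which we project is convex and contains $\theta^*$, so projection does not increase the distance to $\theta^*$. Expanding (6) yields

$$
V_{k+1}\le V_k+e_k^2+2Ke_k(Y_k-p)+K^2\phi_k^\top A_{k+1}^{-1}\phi_k.
$$

The two middle terms have conditional mean $e_k^2-2KD_ke_kd_k\le-d_k^2+C/N$. Also

$$
\phi_k^\top A_{k+1}^{-1}\phi_k=1-\frac{\det A_k}{\det A_{k+1}}\le\ln\frac{\det A_{k+1}}{\det A_k}.
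$$

The diagonal entries of $A_N$ are at most $N+1$. Summing and using Hadamard's inequality, we obtain

$$
R(F)\le\sum_{k<N}\mathbb E d_k^2\le C+K^2(n+1)\ln(N+1)\le Cn^2. \tag{9}
$$

*Error.* The corrected price in (8) equals

$$
u_F(x_k)+\frac{Y_k-P_k}{p(1-p)}+\Delta_k,\qquad
\Delta_k=u_F(w_k)-u_F(x_k)+d_k\Big(1-\frac{D_k}{p(1-p)}\Big).
$$

We treat the three terms in turn.

First, $Q\psi\in\mathcal P$, so $\int_0^1aQ\psi=(Q\psi)'(0)=\psi'(0)$. By (P2) and Lemma 3.1, the first term contributes $\pi_F+O(n^6/N)$ to (8).

Second, the terms $Y_k-P_k$ are martingale differences. Their contribution has mean absolute value at most $C\|a\|_N/\sqrt N\le Cn^\kappa/\sqrt N$.

Third, $D_k=\int\sigma'(vw_k-\tilde u_k)\,dF$ for some $\tilde u_k$ between $u_k$ and $u_F(w_k)$. Since $p(1-p)=\sigma'(-b)$, (4) gives $|D_k-p(1-p)|\le C(|w_k|+|d_k|)$. Therefore

$$
|\Delta_k|\le C\big(|w_k-x_k|+x_k|d_k|+d_k^2\big).
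$$

By (2), (9) and Cauchy–Schwarz, the contribution of the $\Delta_k$ has mean absolute value at most

$$
C\|a\|_N\big(\|\sqrt x\,Q\|_N+\|xQ\|_\infty\big)\frac n{\sqrt N}+C\|a\|_\infty\frac{n^2}N.
$$

By (7), this is at most $Cn^\kappa/\sqrt N$. ∎

The logarithmic factor disappears if a fixed fraction of the drivers face experimental prices. The following estimator is that of Lewbel [7].

**Proposition 4.2.** For each fixed $\delta>0$ and all large $N$, some scheme has $R(F)\le\delta N$ and $\mathcal E(F)\le C_\delta/\sqrt N$ for every $F$ on $I$.

*Proof.* We may assume $\delta\le1/(4\bar w)$. Let $m=\lfloor\delta N/2\rfloor$. Use (6) for $N-m$ steps, and then draw prices independently from the density $\varphi(u)=e^{-|u|/2}/4$. The loss is at most $C\ln^2N+m\le\delta N$.

By (2) and (9), the event $w_{N-m}<3/4$ has probability $O(\ln^2N/N)$. On that event, report $v_-$. Otherwise $w_k\ge1/2$ in the last $m$ steps, and we report the average over those steps of

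$$
\frac{Y_k-\mathbf 1\{u_k<0\}}{w_k\varphi(u_k)}.
$$

Each term has conditional mean $\pi_F$, because $\int(\sigma(t-u)-\mathbf 1\{u<0\})\,du=t$. Its conditional second moment is bounded, because at price $u$ the numerator is nonzero with probability at most $Ce^{-|u|}$. ∎

## 5 Lower bounds for all schemes

We construct populations whose choice probabilities along the optimal trajectory differ by approximately a prescribed polynomial. The construction divides by the Taylor coefficients in

$$
\sigma(y-b)=\sum_{j\ge0}\gamma_jy^j.
$$

Here $\gamma_1=p(1-p)$, and Cauchy's estimate gives $|\gamma_j|\le1$. By (P3), an exact power of $\ln N$ requires precise control of the indices at which $\gamma_j$ is too small to use. In this section $n$ is a free positive integer.

### 5.1 Taylor coefficients of the lane choice model

**Lemma 5.1.** There are $A\ge1$ and a set $\Lambda$ of positive integers containing $1$ such that $|\gamma_j|\ge A^{-j}$ for $j\in\Lambda$ and, for all $n\ge1$,

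$$
|\Lambda\cap[1,n]|\ge cn,\qquad
\sum_{j\in\Lambda,\ j\le n}\frac1j\ge\frac\kappa3\ln n-C.
$$

*Proof.* The partial fraction expansion $\sigma'(z)=-\sum_{l\in\mathbb Z}(z-(2l+1)\pi\mathrm i)^{-2}$ gives

$$
\gamma_{m-1}=-\sum_{l\ge0}(\xi_l^m+\bar\xi_l^m),\qquad
\xi_l=\frac1{b+(2l+1)\pi\mathrm i},\qquad m\ge2.
$$

If $p=1/2$, then $b=0$ and $|\gamma_{m-1}|\ge2\pi^{-m}$ for even $m$. Take $\Lambda$ to be the odd integers.

Now let $b\ne0$. Call $m\ge3$ *exceptional* if $|\gamma_{m-1}|<|\xi_3|^m$. We claim that, for large $M$, fewer than $M/\ln^2M$ integers in $[M,2M)$ are exceptional. Summing over dyadic intervals then shows that the exceptional integers have density zero and a finite sum of reciprocals. So $\Lambda=\{j\ge1:j+1\text{ is not exceptional}\}$ has the required properties.

Suppose that the claim fails for arbitrarily large $M$.

*Step 1: a cube of exceptional integers.* We use the standard argument for Szemerédi's cube lemma. If a set of integers $\mathcal B\subset[M,2M)$ has $|\mathcal B|\ge M/H\ge4$, then at least $|\mathcal B|/2$ of its consecutive gaps are at most $4H$. Hence some positive integer $\tau\le4H$ satisfies

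$$
|\{m\in\mathcal B:m+\tau\in\mathcal B\}|\ge M/(8H^2).
$$

Apply this five times, starting with $H=\ln^2M$. We obtain $m\ge M$ and positive integers $\tau_1,\dots,\tau_5\le\ln^{33}M$ such that $m+\sum_i\epsilon_i\tau_i$ is exceptional for every $\epsilon\in\{0,1\}^5$.

*Step 2: isolating a pole.* Let $t_j=\sum_{l=0}^2(\xi_l^j+\bar\xi_l^j)$. For exceptional $j$ we have $|t_j|\le C|\xi_3|^j$.

Fix $l\in\{0,2\}$. List the five members of $\{\xi_0,\bar\xi_0,\xi_1,\bar\xi_1,\xi_2,\bar\xi_2\}$ other than $\xi_l$ as $\omega_1,\dots,\omega_5$, with $\omega_1=\bar\xi_l$. Let $\mathsf S$ be the shift $(\mathsf St)_j=t_{j+1}$. The operator $\prod_i(\mathsf S^{\tau_i}-\omega_i^{\tau_i})$ annihilates these five geometric sequences. Its value on $t$ at $m$ combines 32 exceptional terms, with coefficients of modulus at most one. Thus

$$
|\xi_l|^m\prod_{i=1}^5|\xi_l^{\tau_i}-\omega_i^{\tau_i}|\le C|\xi_3|^m.
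$$

For $i\ge2$ we have $|\omega_i|\ne|\xi_l|$, so the $i$th factor is at least $c^{\tau_i}$. Since $|\xi_3|<|\xi_l|$, the unit complex number $z_l=\bar\xi_l/\xi_l$ satisfies $|z_l^{\tau_1}-1|\le e^{-cM}$. Hence there are $\tau_1$th roots of unity $\mu$ and $\nu$ with

$$
|z_0-\mu|\le e^{-cM},\qquad |z_2-\nu|\le e^{-cM}. \tag{10}
$$

*Step 3: an arithmetic contradiction.* Direct calculation gives

$$
3-2z_0=\frac{b-5\pi\mathrm i}{b-\pi\mathrm i},\qquad
3+2z_2=5\,\frac{b-\pi\mathrm i}{b-5\pi\mathrm i},
$$

and their product is $5$. By (10), the algebraic integer $(3-2\mu)(3+2\nu)-5$ has modulus at most $Ce^{-cM}$. It has at most $\tau_1$ conjugates, each of modulus at most $30$. Its norm is therefore an integer of modulus less than one, so the number is zero. Equivalently, $2(\mu\nu-1)=3(\nu-\mu)$. Then

$$
\frac{\mu\nu-1}3=\frac{\nu-\mu}2=(\mu\nu-1)-(\nu-\mu)
$$

is an algebraic integer whose conjugates all have modulus at most $2/3$. It is also zero, so $\mu=\nu=\pm1$. But $z_0=(b+\pi\mathrm i)/(b-\pi\mathrm i)$ is a fixed number different from $\pm1$. This contradicts (10) for large $M$. ∎

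### 5.2 Construction of the populations

Let $s=\min\{1/64,\,v_+-v_-\}$ and $\mathcal V_n=\operatorname{span}\{x^j:j\in\Lambda,\ j\le n\}$. For a function $h$ on $[0,1]$, write

$$
g_h(x)=\int_0^1\sigma(sxy-b)h(y)\,dy.
$$

**Lemma 5.2.** There is a constant $B>0$ such that, for each $n\ge1$, some linear map $f\mapsto h_f$ on $\mathcal V_n$ satisfies

$$
\int_0^1h_f=0,\qquad
s\int_0^1yh_f(y)\,dy=\frac{f'(0)}{\gamma_1},\qquad
\|h_f\|_\infty\le e^{Bn}\|f\|,\qquad
\|g_{h_f}-f\|_\infty\le\frac{\|f\|}4.
$$

*Proof.* Write $f=\sum_jf_jx^j$. By (P1), $|f_j|\le2\cdot16^n\|f\|$. Define a linear functional $\ell$ on polynomials by $\ell(y^j)=f_j/(\gamma_js^j)$ for $j\in\Lambda\cap[1,n]$, and $\ell(y^j)=0$ otherwise. Then $|\ell(y^j)|\le\Gamma\|f\|$, where $\Gamma=2(16A/s)^n$.

Set $m=\lceil\log_2(8\Gamma)\rceil$, so that $n\le m\le Cn$, and put $h_f=\sum_{i=0}^m\ell(L_i)L_i$. Then $\int_0^1y^jh_f=\ell(y^j)$ for $j\le m$, which proves the first two claims. By (P1), $\|h_f\|_\infty\le2\cdot32^m\Gamma\|f\|$, which proves the third.

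The Taylor series of $g_{h_f}$ agrees with $f$ through degree $m$. On $[0,1]$ its remainder is at most

$$
\|h_f\|_\infty\sum_{j>m}s^j\le2^{1-m}\Gamma\|f\|\le\|f\|/4. \qquad ∎
$$

Put $\varepsilon=N^{-1/3}$. Whenever $\|h_f\|_\infty\le\varepsilon$, define a distribution $F_f$ as follows. It has mass $1-\varepsilon$ at $v_-$, and its remaining mass is the image of $(\varepsilon+h_f(y))\,dy$ under $y\mapsto v_-+sy$. Then

$$
\pi_{F_f}-\pi_{F_0}=f'(0)/\gamma_1. \tag{11}
$$

The next lemma bounds what an operator gains by leaving the optimal price. Write $\operatorname{kl}$ for the Kullback–Leibler divergence between Bernoulli laws, and recall that

$$
\operatorname{kl}(P,\tilde P)\le\frac{(P-\tilde P)^2}{\tilde P(1-\tilde P)}. \tag{12}
$$

**Lemma 5.3.** Let $F_f$ and $F_{\tilde f}$ be two such distributions, and let $h=h_{\tilde f-f}$. For $|w|\le\bar w$, $u\in\mathbb R$ and $x\in[0,1]$, put

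$$
P=G_{F_f}(w,u),\qquad \tilde P=G_{F_{\tilde f}}(w,u),\qquad r=|P-p|+|w-x|+\varepsilon.
$$

Then

$$
|\tilde P-P-g_h(x)|\le C\|h\|_\infty r,\qquad
\operatorname{kl}(P,\tilde P)\le C\big(g_h(x)^2+\|h\|_\infty^2r^2\big).
$$

*Proof.* Let $z=v_-w-u$. Then $|\sigma(z)-P|\le\varepsilon$, so $|\sigma(z)-p|\le r$. Also

$$
\tilde P-P=\int_0^1\sigma(z+swy)h(y)\,dy.
$$

Integrating the inequality $\sigma'(\cdot+t)\le e^{|t|}\sigma'(\cdot)$ gives $|\sigma(z+t)-\sigma(-b+t)|\le e^{|t|}|\sigma(z)-p|$. Together with $|\sigma(swy-b)-\sigma(sxy-b)|\le|w-x|$, this proves the first bound.

For the second, note that $\tilde P(1-\tilde P)\ge(1-\varepsilon)^2\sigma'(z)$. If $r\le\frac12\min\{p,1-p\}$, then $\sigma'(z)\ge c$, and the claim follows from (12) and the first bound.

Otherwise $r\ge c$. Since $\int h=0$, we may subtract $\sigma(z)$ inside the integral to obtain $|\tilde P-P|\le C\|h\|_\infty\sigma'(z)$. Now (12) gives $\operatorname{kl}(P,\tilde P)\le C\|h\|_\infty^2\le C\|h\|_\infty^2r^2$. ∎

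### 5.3 The estimation error

Let $\mathbb P_f$ be the joint law of the seed and the choices under $F_f$. We use the chain rule for divergence and the standard inequalities of Pinsker, Le Cam and Fano [16].

**Theorem 5.4.** Let $1\le R\le cN$. Every scheme with $\sup_FR(F)\le R$ satisfies

$$
\sup_F\mathcal E(F)\ge c\,\frac{\ln^\kappa(N/R)}{\sqrt N}.
$$

*Proof.* Take $n=\lfloor\ln(N/R)/(6B)\rfloor$, which is positive if $R\le e^{-6B}N$. Fix a small $\eta\in(0,1)$. By (P3) and Lemma 5.1, there is $f\in\mathcal V_n$ with

$$
\|f\|=\eta/\sqrt N,\qquad f'(0)\ge c\,\eta\,n^\kappa/\sqrt N.
$$

For $h=h_f$ we have $\|h\|_\infty\le\eta(N/R)^{1/6}N^{-1/2}\le\varepsilon$, so $F_f$ is defined. Lemma 5.2 and (P2) give $\|g_h\|_N\le2\|f\|$.

Under $F_0$, let $r_k=|P_k-p|+|w_k-x_k|+\varepsilon$. By (2), $\sum_k\mathbb E r_k^2\le C(R+N^{1/3})$. The price and the queues are the same functions of the seed and the earlier choices under both populations. Hence the chain rule and Lemma 5.3 give

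$$
\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_f)
\le CN\|g_h\|_N^2+C\|h\|_\infty^2(R+N^{1/3})
\le C\eta^2\big(1+(R/N)^{2/3}+N^{-1/3}\big).
$$

Choose the constant $\eta$ so that this is at most $1/2$. The total variation distance is then at most $1/2$. Le Cam's inequality and (11) yield

$$
\mathcal E(F_0)+\mathcal E(F_f)\ge\frac{f'(0)}{2\gamma_1}\ge\frac{c\,n^\kappa}{\sqrt N}. \qquad ∎
$$

### 5.4 The control loss

**Theorem 5.5.** Every scheme satisfies $\sup_FR(F)\ge c\ln^2N$.

*Proof.* Let $R=\sup_FR(F)$. We may assume $R\le\ln^2N$. Take $n=\lfloor\ln N/(20B)\rfloor$. Let $\mathcal M$ be a maximal $N^{-0.45}$-separated subset of the ball $\{f\in\mathcal V_n:\|f\|\le N^{-0.4}\}$. Comparing volumes and using Lemma 5.1,

$$
\ln|\mathcal M|\ge0.05\,(\dim\mathcal V_n)\ln N\ge c\ln^2N.
$$

Each $f\in\mathcal M$ has $\|h_f\|_\infty\le N^{-0.35}\le\varepsilon$, so $F_f$ is defined.

We show that the data identify $f$. For each candidate, compute

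$$
J(f)=\big\|(G_{F_f}(w_k,u_k)-p)_k\big\|_N.
$$

Under $F_f$, Markov's inequality and (2) show that $J(f)$ and $\|w-x\|_N$ are both at most $N^{-0.49}$ with probability at least $1/2$. On this event, consider another $\tilde f\in\mathcal M$, and let $t=\|\tilde f-f\|\ge N^{-0.45}$. Lemmas 5.2 and 5.3 and (P2) give

$$
J(\tilde f)\ge\big(\tfrac34-o(1)\big)t-CN^{0.05}\varepsilon t-N^{-0.49}>J(f).
$$

So minimizing $J$ recovers $f$ with probability at least $1/2$. Draw $f$ uniformly from $\mathcal M$. By Fano's inequality, the mutual information between $f$ and the data is at least $\frac12\ln|\mathcal M|-\ln2$.

Now let $\mathbb Q$ be the law of the data when the choices are independent Bernoulli($p$) variables, regardless of price. By (12), the mutual information is at most

$$
\max_{f\in\mathcal M}\operatorname{KL}(\mathbb P_f\,\|\,\mathbb Q)\le\frac R{p(1-p)}.
$$

Comparing the two bounds proves the theorem. ∎

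Both proofs use only the distributions $F_f$. Hence both theorems remain true when the operator knows that a fraction $1-N^{-1/3}$ of the population has the same VOT $v_-$.

## 6 An example with an unbounded study period

The convergence statements of [1] concern one corridor as time tends to infinity. We now fix the demands and capacities, let (1) run indefinitely, and allow an estimate $\hat\pi_k$ at every step. The following argument is a sequential form of Kakutani's argument for equivalence of product measures.

**Theorem 6.1.** Let $v_0<v_1$ lie in $I$. Suppose that $F$ and $\tilde F$ coincide on $[v_-,v_1]$, that $F([v_-,v_0])>1-p$, and that $\pi_F\ne\pi_{\tilde F}$. Suppose that under $F$ a scheme achieves both $\zeta_k\to0$ and $\hat\pi_k\to\pi_F$ with positive probability. Then under $\tilde F$ its estimate converges to the wrong value $\pi_F$ with positive probability.

*Proof.* Regard $P_k=G_F(w_k,u_k)$ and $\tilde P_k=G_{\tilde F}(w_k,u_k)$ as functions of the data. Let $E=\{P_k\to p,\ \hat\pi_k\to\pi_F\}$.

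Under $F$, the martingale strong law gives $S_k=o(k)$ almost surely on $E$. By (3), $w_k/k\to\rho/C_2>0$ there. For large $k$,

$$
P_k\le\sigma(v_0w_k-u_k)+F((v_0,v_+]).
$$

The last term is less than $p$, so $u_k\le v_0w_k+O(1)$ along each such path. The two distributions differ only above $v_1$, where they have equal mass. Therefore

$$
|\tilde P_k-P_k|\le1-\sigma(v_1w_k-u_k)=O\big(e^{-(v_1-v_0)w_k}\big),
$$

which is summable.

The likelihood ratio of $\tilde F$ to $F$ is a product of factors $\tilde P_k/P_k$ or $(1-\tilde P_k)/(1-P_k)$. On $E$ these factors are positive and equal $1+O(|\tilde P_k-P_k|)$. So the limiting ratio $Z$ is positive almost surely on $E$. This limit is the density of the absolutely continuous part of $\mathbb P_{\tilde F}$ with respect to $\mathbb P_F$ [17, Section 4.3]. Hence $\mathbb P_{\tilde F}(E)\ge\mathbb E_F[Z\mathbf 1_E]>0$. ∎

For example, take the demands and capacities simulated in [1], for which $p=1/3$. Let 80% of the SOVs have a VOT of 0.5 dollars per minute. Let the remainder have a VOT of 0.6 in one population and 3 in the other. The averages are 0.52 and 1.00 dollars per minute. No scheme that drives the residual capacity to zero almost surely can almost surely estimate both averages correctly in the limit.

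In [1], the growth of $w_k$ produces Gaussian convergence. Here the same growth makes the drivers with high VOTs almost certain to pay, so their choices cease to reveal how high those VOTs are.

## 7 Conclusion

For heterogeneous logit drivers with bounded VOTs, constant demands and initially empty queues, we found the optimal orders of both the control loss and the estimation error. The loss has order $\ln^2N$. The error has order $\ln^3N/\sqrt N$, or $\ln^{3/2}N/\sqrt N$ when half of the SOVs should pay. A single scheme attains both, and raising the loss budget to $N^{1-\delta}$ does not improve the order of the error. Under indefinite overload, almost sure convergence of both the controller and the estimator cannot be guaranteed. These results do not contradict the deterministic, single-VOT analysis of [1]. They determine how far it extends.

Several questions remain.

- The results are asymptotic, and the constants are not optimized. Performance at realistic traffic volumes requires numerical study.
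- The schemes of Section 4 update at every step, use the known logit scale, and may post negative prices. The lower bounds persist under restrictions on prices or update times, but the attainable rates may change.
- Our loss measures the residual capacity at each step. By Lemma 2.1 it bounds the HOT queue and the unused capacity, but rapidly alternating prices can have a large loss and short queues. A loss based only on queues defines a different problem.
- The estimator relies on observing the onset of congestion. We have not determined the optimal error when observation begins after a queue has formed.
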